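\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tsigma}{\tilde{\sigma}}

\begin{document}

\title{A short verification of Markov perfect equilibria in non-stationary mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete-time mean-field games with an infinite population and finitely many types and actions. Vasal proved that, on a finite horizon, every solution of a certain backward recursion defines a Markov perfect equilibrium (MPE). We prove this theorem by averaging one inequality and summing it over time. The proof covers every history and every history-dependent deviation, needs no regularity of the model, and invokes no result from dynamic programming. The same sum proves the discounted infinite-horizon version when the reward and the solution are bounded. A one-period deviation gives the converses for symmetric Markov strategies. We also show by examples that boundedness of the solution cannot be omitted, and that continuity of the model does not guarantee that a solution exists.
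\end{abstract}

\section{Introduction}

In energy markets, communication networks and other large systems, a participant reacts to the state of the crowd and has almost no influence on it. When that state changes over time, an equilibrium must prescribe a response to each value it may take.

The framework for sequential interaction goes back to Shapley~\cite{Sh53}. Maskin and Tirole~\cite{MaTi01} formalized Markov perfect equilibrium (MPE), in which strategies use only the current state and remain optimal after every history. Huang, Malham\'e and Caines~\cite{HuMaCa06} and Lasry and Lions~\cite{LaLi07} introduced mean-field games to describe the large-population limit.

Vasal~\cite{Va19} gave a backward recursion for discrete-time mean-field games with a non-stationary population state. His main theorem says that, on a finite horizon, any solution of the recursion defines an MPE. The proof has three parts: a one-step lemma argued by contradiction, a backward induction that identifies the equilibrium payoff, and a second backward induction that compares continuation strategies through nested conditional expectations. The infinite horizon takes three further lemmas and two limiting arguments. The inductive method is used again for graphon games in~\cite{VaMiVi20}.

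Two other routes lead to related characterizations. H\"ofer, Soner and Y{\i}lmaz~\cite[Remark~2.18]{HoSoYi25} obtain the correspondence between MPE and the master equation from dynamic programming. They work in a related finite-horizon model with continuous costs, unique minimizers and feedback deviations. That route rests on the optimality theory of Markov decision processes, whose usual proof is again a backward induction~\cite[Ch.~4]{Pu94}. Guo, Hu and Zhang~\cite{GuHuZh22} characterize finite-horizon Nash equilibria for a fixed initial distribution. They pass from policies to a linear program over occupation measures and apply strong duality.

In this paper, we prove Vasal's theorem directly from the definitions. Fix a history and a deviation. Let $r_n$ be the deviator's expected reward at time $n$, and let $v_n$ be the expectation, at her time-$n$ state, of the function $V_n$ produced by the recursion. With discount factor $\delta$, the recursion gives
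\[
r_n\le v_n-\delta v_{n+1},
\]
with equality if she does not deviate. The discounted sum of the right side telescopes to a number that does not depend on the deviation, and the theorem follows.

The saving comes from working with two sequences of numbers under one probability law. We never restart a strategy at a later history, so no induction over histories and continuation strategies is needed. We also need no optimal value function, no reduction to Markov deviations and no duality theorem. That $V_t$ is the equilibrium payoff, a separate lemma in~\cite{Va19}, is the equality case.

The telescoping device is classical, and we claim no novelty for it. It is the weak duality computation behind the linear programming approach to Markov decision processes~\cite{Ma60,GhSm13}, and it underlies the performance difference lemma of Kakade and Langford~\cite{KaLa02}. Its closest mean-field counterpart is the complementarity condition in~\cite{GuHuZh22}. Our point is that this computation alone proves the main theorem of~\cite{Va19} in full. For the converses we use the standard one-period deviation, as~\cite{Va19} does.

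Section~\ref{sec:model} sets up the game. Section~\ref{sec:method} states Theorems~\ref{thm:main}--\ref{thm:convinf}, numbered as in~\cite{Va19}. Section~\ref{sec:exist} gives a counterexample to the separate existence claim of that paper. Section~\ref{sec:example} solves its security example exactly, and Section~\ref{sec:concl} concludes. The proof of the main theorem is Appendix~\ref{app:main}, which uses only Sections~\ref{sec:model} and~\ref{sec:finite}.

\subsection{Notation}
For a finite set $S$, the probability vectors on $S$ form the set $\cP(S)$. We abbreviate $(x_1,\dots,x_t)$ to $x_{1:t}$ and $\max\{u,0\}$ to $u^+$. Random types and actions are capitalized. Players are identical, so we follow one of them and drop her index.

\section{Model and Background}
\label{sec:model}

The model is that of~\cite{Va19}. Types lie in a finite set $\cX$, actions in a finite set $\cA$, and population states in $\cZ=\cP(\cX)$. A player of type $x$ who takes action $a$ in population state $z$ earns $R(x,a,z)\in\mathbb{R}$, and her next type is drawn from $Q(\cdot|x,a,z)$. The game $\G_T$ has a finite horizon $T$ and a discount factor $\delta\in(0,1]$. In the game $\G_\infty$ we have $T=\infty$ and $\delta\in(0,1)$, and $R$ is bounded.

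At time $t$ the player knows her history $h_t=(z_{1:t},x_{1:t})\in\cZ^t\times\cX^t$. A strategy $\sigma$ assigns a mixed action $\sigma_t(\cdot|h_t)\in\cP(\cA)$ to each history.

A \emph{prescription} is a map $\gamma:\cX\to\cP(\cA)$. A population that uses $\gamma$ in state $z$ moves to the state
\begin{equation}
\phi(z,\gamma)(y)=\sum_{x,a}z(x)\gamma(a|x)Q(y|x,a,z),\qquad y\in\cX.
\end{equation}
A \emph{generating function} $\theta$ selects a prescription $\theta_t[z]$ for each $t$ and $z$. It defines the strategy
\begin{equation}
\tsigma_t(a|h_t)=\theta_t[z_t](a|x_t).\label{eq:strategy}
\end{equation}
When all players use a strategy of this form, we call it \emph{symmetric Markov}.

\subsection{Solution concept: MPE}
Suppose that the population follows $\tsigma$ and that one player follows an arbitrary strategy $\sigma$. Starting from any history $h_t$, on or off the equilibrium path, play evolves for $n\ge t$ by
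\begin{equation}
z_{n+1}=\phi(z_n,\theta_n[z_n]),\quad
A_n\sim\sigma_n(\cdot|z_{1:n},X_{1:n}),\quad
X_{n+1}\sim Q(\cdot|X_n,A_n,z_n).\label{eq:play}
\end{equation}
Here $X_{1:t}=x_{1:t}$, and each draw has the stated law given all earlier draws. As in the proofs of~\cite{Va19}, the population is infinite, so its path is deterministic and is unaffected by $\sigma$. The player's reward-to-go is
\begin{equation}
J_t(\sigma|h_t)=\E\Big[\sum_{n=t}^T\delta^{n-t}R(X_n,A_n,z_n)\Big].
\end{equation}
The strategy $\tsigma$ is an \emph{MPE} if
\begin{equation}
J_t(\tsigma|h_t)\ge J_t(\sigma|h_t)\qquad\text{for all $t$, $h_t$ and $\sigma$.}\label{eq:mpe}
\end{equation}
Over finitely many periods, \eqref{eq:play} has finitely many outcomes. No measurability in $z$ is therefore required.

\section{Verifying the methodology to compute MPE}
\label{sec:method}

\subsection{Backward recursive algorithm for $\G_T$}
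\label{sec:finite}
Given $\theta_t$ and a function $V_{t+1}:\cZ\times\cX\to\mathbb{R}$, write
\begin{equation}
W_t(z,x,a)=R(x,a,z)+\delta\sum_y Q(y|x,a,z)\,V_{t+1}\big(\phi(z,\theta_t[z]),y\big).\label{eq:W}
\end{equation}
The algorithm of~\cite{Va19} starts from $V_{T+1}=0$. For $t=T,\dots,1$ and each $z$, it chooses $\theta_t[z]$ and defines $V_t(z,\cdot)$ so that, for every $x$,
\begin{subequations}\label{eq:rec}
\begin{align}
\theta_t[z](\cdot|x)&\in\arg\max_{p\in\cP(\cA)}\sum_a p(a)W_t(z,x,a),\label{eq:argmax}\\
V_t(z,x)&=\sum_a\theta_t[z](a|x)W_t(z,x,a).\label{eq:value}
\end{align}
\end{subequations}
Condition~\eqref{eq:argmax} is a fixed-point equation, because $W_t$ involves $\theta_t[z]$. Given~\eqref{eq:value}, it is equivalent by linearity in $p$ to
\begin{equation}
W_t(z,x,a)\le V_t(z,x)\qquad\text{for all }a\in\cA.\label{eq:ineq}
\end{equation}

\begin{theorem}\label{thm:main}
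Let $T<\infty$, and let $(\theta,V)$ solve~\eqref{eq:rec} with $V_{T+1}=0$. Then the strategy~\eqref{eq:strategy} is an MPE of $\G_T$. More precisely, for all $t$, $h_t$ and $\sigma$,
\begin{equation}
J_t(\sigma|h_t)\le V_t(z_t,x_t)=J_t(\tsigma|h_t).\label{eq:main}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Converse}
The recursion misses no symmetric Markov equilibrium.

\begin{theorem}[Converse]\label{thm:conv}
If the strategy defined by $\theta$ is an MPE of $\G_T$, then there is a $V$ with $V_{T+1}=0$ such that $(\theta,V)$ solves~\eqref{eq:rec}.
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:conv}.
\end{IEEEproof}

\subsection{Fixed-point equation for $\G_\infty$}
For $T=\infty$ we impose~\eqref{eq:rec} at every $t\ge1$, with no terminal condition. The infinite-horizon equation of~\cite{Va19} is the case in which $\theta_t$ and $V_t$ do not depend on $t$. We call $V$ \emph{bounded} if $\sup_{t,z,x}|V_t(z,x)|<\infty$.

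\begin{theorem}\label{thm:inf}
In $\G_\infty$, let $(\theta,V)$ solve~\eqref{eq:rec} with $V$ bounded. Then~\eqref{eq:main} holds, and the strategy~\eqref{eq:strategy} is an MPE.
\end{theorem}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:inf}.
\end{IEEEproof}

\begin{remark}
Boundedness of $V$ is used in the proof of~\cite[Theorem~3]{Va19}, although the statement there does not list it. It cannot be omitted.

Take $\cX=\cA=\{0,1\}$, $\delta=1/2$ and $R=-3a$. Action $1$ turns type $0$ into type $1$ with probability $1/2$, and otherwise types do not change. Put $m=z(0)$. When $x=0$ and $m>0$, prescribe action $1$ and set $V(z,0)=-4-2/m^2$. In all other cases, prescribe action $0$ and set $V=0$. Then $m$ halves in each period, and for $0<m\le1$,
\[
W(z,0,0)=-2-4/m^2\le-4-2/m^2=W(z,0,1)=V(z,0).
\]
In the other cases $W=-3a$. So~\eqref{eq:rec} holds. Yet for $m>0$ type $0$ has a negative payoff, while always playing $0$ would give her zero.
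\end{remark}

\subsection{Converse}
\begin{theorem}[Converse]\label{thm:convinf}
If the strategy defined by $\theta$ is an MPE of $\G_\infty$, then there is a bounded $V$ such that $(\theta,V)$ solves~\eqref{eq:rec}. If $\theta_t$ does not depend on $t$, then $V_t$ can be chosen not to depend on $t$.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:conv} treats both horizons together.
\end{IEEEproof}

\section{Existence}
\label{sec:exist}

Theorems~\ref{thm:main}--\ref{thm:convinf} do not say that~\eqref{eq:rec} can be solved. Theorem~5 of~\cite{Va19} asserts that it can whenever $R$ and $Q$ are continuous in $z$, and appeals to Doncel, Gast and Gaujal~\cite{DoGaGa19}. Their result gives an equilibrium for each initial population state separately. The recursion needs more: two such equilibria that reach the same state at the same time must continue in the same way.

The following game shows that this can be impossible. The obstruction is tie-breaking that would have to remember the past, and is akin to the one found by Peleg and Yaari~\cite{PeYa73} for consistent plans. Let $\cX=\{0,1,s,b,e\}$ and $\cA=\{0,1\}$, with these transitions and rewards:
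\[
\begin{array}{c|c|c|c}
\text{type }x&\text{next type if }a=0&\text{next type if }a=1&R(x,a,z)\\ \hline
0\text{ or }1&0&1&a\,(z(b)-1/4)\\
s&0&b&a\,z(1)\\
b&e&e&0\\
e&0&0&-z(1)
\end{array}
\]
The rewards are affine in $z$, and the transitions do not depend on $z$.

\begin{theorem}\label{thm:none}
For this game, with $3\le T\le\infty$ and any admissible $\delta$, no pair $(\theta,V)$ solves~\eqref{eq:rec} for all $t,z,x$. Hence no symmetric Markov strategy satisfies~\eqref{eq:mpe}.
\end{theorem}
\begin{IEEEproof}
Suppose that $(\theta,V)$ is a solution. Types $0$ and $1$ have the same rewards and transitions, and $V_t=\max_aW_t$. So $V_t(z,0)=V_t(z,1)$ for all $t$ and $z$. These two types therefore maximize their current reward: they play $0$ if $z(b)<1/4$ and $1$ if $z(b)>1/4$.

Fix $c\in(0,\delta^2/2)$. Let $z_1$ put masses $1/2$, $c$ and $1/2-c$ on the types $s$, $1$ and $0$, respectively. Then $z_2$ has mass $q=\frac12\theta_1[z_1](1|s)$ on $b$ and mass $1-q$ on $0$. The state $z_3=\phi(z_2,\theta_2[z_2])$ is thus a function of $q$ alone. Write $g(q)=z_3(1)$. By the first paragraph,
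\[
g(q)=0\ \text{ if }q<1/4,\qquad g(q)=1-q\ge1/2\ \text{ if }1/4<q\le1/2.
\]
Since $z_3(b)=0$, working backward from time $3$ gives
\begin{align*}
V_3(z_3,0)-V_3(z_3,e)&=g(q),\\
V_2(z_2,0)-V_2(z_2,b)&=(q-1/4)^++\delta g(q),\\
\Delta:=W_1(z_1,s,1)-W_1(z_1,s,0)&=c-\delta(q-1/4)^+-\delta^2g(q).
\end{align*}
If $q<1/4$, then $\Delta>0$, which forces $q=1/2$. If $q>1/4$, then $\Delta<0$, which forces $q=0$. Hence $q=1/4$. Type $s$ then uses both actions, so $\Delta=0$, that is, $g(1/4)=c/\delta^2$. But $g(1/4)$ does not depend on $c$, which is a contradiction.

The last assertion follows from Theorems~\ref{thm:conv} and~\ref{thm:convinf}.
\end{IEEEproof}

Existence is known under stronger hypotheses. Perrin et al.~\cite[Theorem~1]{Pe22} obtain a population-dependent equilibrium policy for the discounted game when every initial state has a unique equilibrium flow. In the model of~\cite{HoSoYi25}, Theorem~2.21 there gives existence for short horizons and small time steps, under strong convexity and Lipschitz assumptions.

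\section{Example: Cyber-physical security}
\label{sec:example}

The malware game treated numerically in~\cite{Va19} has an explicit MPE for the parameters used there. A node is healthy ($x=0$) or infected ($x=1$), and $m=z(1)$ is the infected fraction. Repair ($a=1$) makes the node healthy in the next period. Without repair, it is infected in the next period with probability $\rho_x$, where $\rho_0=0.9$ and $\rho_1=1$. The reward is $-(k+m)x-\lambda a$, with $k=0.2$, $\lambda=0.5$ and $\delta=0.9$.

Put
\[
\ell=\frac{\lambda}{\delta}-k=\frac{16}{45},\qquad
u=\frac{\lambda}{\delta\rho_0}-k=\frac{169}{405},\qquad
\beta=\rho_0(1-m).
\]
Let healthy nodes repair with probability $1-u/\beta$ if $\beta>u$, and not at all otherwise. Let infected nodes repair with probability $1-(\ell-\beta)/m$ if $\beta<\ell$, and surely otherwise. The latter is a probability because $\beta+m\ge0.9>\ell$. The next infected fraction $m'$ is then the point of $[\ell,u]$ nearest to $\beta$. Define the bounded function
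\[
V(m,x)=-(k+m)x-4.5-\min\{\lambda,\ \delta\rho_x(k+m')\}.
\]
For $m\in[\ell,u]$ we have $\beta>u$, so $m'=u$ and $V(m,x)=-(k+m)x-5$. Since $m'$ always lies in $[\ell,u]$, it follows that for every $m$,
\begin{align*}
W(m,x,1)&=-(k+m)x-4.5-\lambda,\\
W(m,x,0)&=-(k+m)x-4.5-\delta\rho_x(k+m').
\end{align*}
Thus $V=\max_aW$. For a healthy node, action $0$ always attains the maximum, and action $1$ ties when $m'=u$. For an infected node, action $1$ always attains it, and action $0$ ties when $m'=\ell$. The prescription uses only maximizing actions, so it defines an MPE by Theorem~\ref{thm:inf}.

\section{Conclusion}
\label{sec:concl}

One telescoping sum shows that every solution of Vasal's finite-horizon recursion defines an MPE. It does the same for bounded solutions of the discounted infinite-horizon equation with bounded rewards. Conversely, every symmetric Markov MPE arises in this way. Solvability of the recursion is a separate matter, and from three periods onward continuity alone does not ensure it.

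\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{IEEEproof}
Fix $t$, $h_t$ and $\sigma$, let play follow~\eqref{eq:play}, and put
\[
r_n=\E[R(X_n,A_n,z_n)],\qquad v_n=\E[V_n(z_n,X_n)].
\]
By~\eqref{eq:play} and~\eqref{eq:W}, and then by~\eqref{eq:ineq}, for $t\le n\le T$,
\begin{equation}
r_n+\delta v_{n+1}=\E[W_n(z_n,X_n,A_n)]\le v_n.\label{eq:step}
\end{equation}
If $\sigma=\tsigma$, then $A_n$ is drawn from $\theta_n[z_n](\cdot|X_n)$, and equality holds by~\eqref{eq:value}. Since $v_{T+1}=0$,
\[
J_t(\sigma|h_t)=\sum_{n=t}^T\delta^{n-t}r_n
\le\sum_{n=t}^T\delta^{n-t}(v_n-\delta v_{n+1})
=v_t=V_t(z_t,x_t),
\]
with equality for $\sigma=\tsigma$. This is~\eqref{eq:main}.
\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:conv} and~\ref{thm:convinf}}
\label{app:conv}
\begin{IEEEproof}
Under $\tsigma$, the law of play from time $t$ onward depends on $h_t$ only through $(z_t,x_t)$. We may therefore define $V_t(z_t,x_t)=J_t(\tsigma|h_t)$, with $V_{T+1}=0$ if $T<\infty$.

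Take any history $h_t$ ending in $(z,x)$. A player who takes action $a$ at time $t$ and follows $\tsigma$ afterward earns $W_t(z,x,a)$, as we see by conditioning on $X_{t+1}$. Hence~\eqref{eq:mpe} gives~\eqref{eq:ineq}. Drawing $a$ from $\theta_t[z](\cdot|x)$ reproduces $\tsigma$, which gives~\eqref{eq:value}. So $(\theta,V)$ solves~\eqref{eq:rec}.

If $T=\infty$, then $|V_t|\le\sup|R|/(1-\delta)$. If in addition $\theta_t$ does not depend on $t$, then the law of play started from $(z,x)$ does not depend on the starting time, and neither does $V_t$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:inf}}
\label{app:inf}
\begin{IEEEproof}
The derivation of~\eqref{eq:step} did not use the horizon. So for every $M\ge t$,
\[
\sum_{n=t}^M\delta^{n-t}r_n\le V_t(z_t,x_t)-\delta^{M+1-t}v_{M+1},
\]
with equality for $\sigma=\tsigma$. Let $M\to\infty$, and recall that $\delta<1$. The left side tends to $J_t(\sigma|h_t)$ because $R$ is bounded, and the last term tends to $0$ because $V$ is bounded.
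\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Sh53} L.~S. Shapley, ``Stochastic games,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, pp.~1095--1100, 1953.

\bibitem{MaTi01} E.~Maskin and J.~Tirole, ``Markov perfect equilibrium: I. Observable actions,'' \emph{J. Econ. Theory}, vol.~100, pp.~191--219, 2001.

\bibitem{HuMaCa06} M.~Huang, R.~P. Malham\'e, and P.~E. Caines, ``Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle,'' \emph{Commun. Inf. Syst.}, vol.~6, pp.~221--252, 2006.

\bibitem{LaLi07} J.-M. Lasry and P.-L. Lions, ``Mean field games,'' \emph{Jpn. J. Math.}, vol.~2, pp.~229--260, 2007.

\bibitem{Va19} D.~Vasal, ``Markov perfect equilibria in non-stationary mean-field games,'' arXiv:1905.04154, 2019.

\bibitem{VaMiVi20} D.~Vasal, R.~K. Mishra, and S.~Vishwanath, ``Master equation of discrete time graphon mean field games and teams,'' arXiv:2001.05633, 2020.

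\bibitem{HoSoYi25} F.~H\"ofer, H.~M. Soner, and A.~Y{\i}lmaz, ``Markov perfect equilibria in discrete finite-player and mean-field games,'' arXiv:2507.04540, 2025.

\bibitem{Pu94} M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{GuHuZh22} X.~Guo, A.~Hu, and J.~Zhang, ``MF-OMO: An optimization formulation of mean-field games,'' arXiv:2206.09608, 2022.

\bibitem{Ma60} A.~S. Manne, ``Linear programming and sequential decisions,'' \emph{Management Sci.}, vol.~6, pp.~259--267, 1960.

\bibitem{GhSm13} A.~Ghate and R.~L. Smith, ``A linear programming approach to nonstationary infinite-horizon Markov decision processes,'' \emph{Oper. Res.}, vol.~61, pp.~413--425, 2013.

\bibitem{KaLa02} S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002, pp.~267--274.

\bibitem{DoGaGa19} J.~Doncel, N.~Gast, and B.~Gaujal, ``Discrete mean field games: Existence of equilibria and convergence,'' arXiv:1909.01209, 2019.

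\bibitem{PeYa73} B.~Peleg and M.~E. Yaari, ``On the existence of a consistent course of action when tastes are changing,'' \emph{Rev. Econ. Stud.}, vol.~40, pp.~391--401, 1973.

\bibitem{Pe22} S.~Perrin, M.~Lauri\`ere, J.~P\'erolat, R.~\'Elie, M.~Geist, and O.~Pietquin, ``Generalization in mean field games by learning master policies,'' in \emph{Proc. AAAI}, vol.~36, 2022; arXiv:2109.09717.

\end{thebibliography}

\end{document}
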